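# Obtaining the motif expansion of pairwise transfer entropy by conditioning on the target first

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of linearly coupled Gaussian units, the transfer entropy between two nodes depends on the links that surround them. Novelli, Atay, Jost and Lizier expressed this dependence through seven weighted motif counts, up to fourth order in the coupling. Their proof expands four log-determinants and enumerates the terms that survive cancellation. A shorter proof is given here. The setting is a stationary first-order autoregression with independent unit-variance Gaussian noise and weak coupling (spectral norm at most $1/2$), with one past value of the source and at least two of the target. To the accuracy needed, conditioning on the history of the target deletes the target from the network. The seven motifs then follow from the expansion of one scalar logarithm. The sixth-order remainder is uniform in the network size and the history length. With only one past value of the target the formula requires two further terms, which are also derived.

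## I. Introduction

Transfer entropy (TE) [1] measures how much a source helps to predict a target whose own past is already known. When both belong to a larger network, the other nodes affect the answer even though they do not appear in the definition. The vector autoregressive (VAR) process with Gaussian noise is a natural setting in which to study this effect. Exact expressions are available for pairs of processes [2] and for special topologies such as chains, loops and trees [3].

For an arbitrary weakly coupled network, Novelli et al. [4] expanded the TE in weighted motif counts, building on similar expansions of neural complexity [5] and information storage [6]. They write the TE as a combination of four log-determinants, expand each in traces of matrix powers, and identify the products of entries that remain. The third and fourth powers require six and twelve index cases, respectively. A series for the covariance matrix is then substituted, and five of the resulting families of terms cancel. We are not aware of another proof of their formula.

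This paper obtains the same formula by conditioning before expanding. The ingredients are classical. Gaussian TE is half the logarithm of a ratio of prediction variances, which is its equivalence with Granger causality [7]. Conditional covariances obey the Kalman recursion [8], whose steady state was used by Barnett and Seth [9] and by Solo [10] to compute Granger causality from model parameters. The signal-to-noise form that we use also has precedents: Cattafesta et al. [11], for example, give one for single-lag TE conditioned on all the remaining nodes. Our contribution is the observation that two steps of the recursion yield the whole motif expansion, with no determinants, trace enumeration or cancellation of motifs.

After the model is introduced (Section II), the expansion is proved in Section III for couplings of spectral norm at most $1/2$ and target histories of length $k\ge 2$. The constant in the remainder depends on neither the network nor $k$. The condition $k\ge2$ is implicit in [4], and Appendix A shows that it is necessary. Section IV discusses the origin of each motif.

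## II. Conditional covariances on Gaussian networks

As in [4], the activity of $N$ nodes is a row vector $\boldsymbol Z(t)$ forming a stationary solution of

$$
\boldsymbol Z(t+1)=\boldsymbol Z(t)\,C+\boldsymbol\varepsilon(t). \tag{1}
$$

The variables $\varepsilon_i(t)$ are independent standard Gaussians, and $C_{ij}$ is the weight of the link $i\to j$. Weights may have either sign, and self-loops are allowed.

Let $\|\cdot\|$ be the spectral norm and assume $\delta:=\|C\|\le 1/2$. Throughout, $\mathcal O(\delta^n)$ denotes a scalar, vector or matrix whose norm is at most an *absolute* constant times $\delta^n$. All matrix norms are equivalent for fixed $N$, so such a bound implies the corresponding asymptotic statement as $C\to0$ in any norm, which is the form used in [4].

Iterating Eq. (1) gives $\boldsymbol Z(t)=\sum_{j\ge0}\boldsymbol\varepsilon(t-1-j)C^j$. Hence $\boldsymbol\varepsilon(t)$ is independent of the activity up to time $t$, and the covariance matrix $\Omega$ of $\boldsymbol Z(t)$ satisfies

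$$
\|\Omega\|\le\sum_{j\ge0}\delta^{2j}\le \tfrac43 . \tag{2}
$$

We will use the elementary rule for conditioning jointly Gaussian variables. Their conditional laws are Gaussian, with covariances that do not depend on the observed values. Adding one scalar $S$ to the conditioning variables $\boldsymbol W$ gives

$$
\operatorname{Cov}(\boldsymbol U\mid S,\boldsymbol W)=\operatorname{Cov}(\boldsymbol U\mid \boldsymbol W)-\frac{gg^T}{\operatorname{Var}(S\mid \boldsymbol W)},
\qquad g_i=\operatorname{Cov}(U_i,S\mid \boldsymbol W), \tag{3}
$$

whenever the denominator is positive. Conditioning can only decrease a covariance matrix in the positive semidefinite order, so it cannot increase its norm.

Fix a source $X$ and a target $Y\ne X$, with activities $X(t)$ and $Y(t)$, and let $\boldsymbol Y^{(k)}=(Y(t),\dots,Y(t-k+1))$. A Gaussian of variance $\sigma^2$ has entropy $\frac12\ln(2\pi e\sigma^2)$. The TE is therefore [7]

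$$
T_{X\to Y}:=I\big(X(t);Y(t+1)\mid \boldsymbol Y^{(k)}\big)
=\frac12\ln\frac{\operatorname{Var}\big(Y(t+1)\mid \boldsymbol Y^{(k)}\big)}{\operatorname{Var}\big(Y(t+1)\mid X(t),\boldsymbol Y^{(k)}\big)} . \tag{4}
$$

## III. Expanding the pairwise transfer entropy

We first find the covariance of the network given the history of the target, and then insert it into Eq. (4). The result is Eq. (13), which is written out motif by motif in Eq. (14).

Let $P_k:=\operatorname{Cov}(\boldsymbol Z(t)\mid\boldsymbol Y^{(k)})$ and $P_0:=\Omega$, so that $\|P_k\|\le4/3$ for every $k$. Let $e_Y$ be the coordinate column vector of the target, and put

$$
Q:=I-e_Ye_Y^T,\qquad A:=QCQ .
$$

Thus $A$ is the adjacency matrix with all links to and from $Y$ deleted.

For $k\ge1$, Eq. (1) and stationarity give

$$
M:=\operatorname{Cov}\big(\boldsymbol Z(t)\mid Y(t-1),\dots,Y(t-k+1)\big)=I+C^TP_{k-1}C, \tag{5}
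$$

where the conditioning list is empty if $k=1$. Conditioning further on $Y(t)$ turns $M$ into $P_k$. Row and column $Y$ of $P_k$ vanish, so $P_k=QP_kQ$, and Eq. (3) yields

$$
P_k=Q+QC^TP_{k-1}CQ-\frac{hh^T}{M_{YY}},
\qquad h:=QMe_Y=QC^TP_{k-1}Ce_Y . \tag{6}
$$

The last term is $\mathcal O(\delta^4)$, since $h=\mathcal O(\delta^2)$ and $M_{YY}\ge1$. The middle term is $\mathcal O(\delta^2)$, so $P_k=Q+\mathcal O(\delta^2)$ for every $k\ge1$. When $k\ge2$, this estimate applies to $P_{k-1}$ in the middle term, and we obtain

$$
P_k=Q+A^TA+\mathcal O(\delta^4). \tag{7}
$$

From now on, let $k\ge2$. Write $c:=C_{XY}$, and let $b$ be the column vector with $b_j=C_{jY}$ for $j\ne X,Y$ and $b_X=b_Y=0$. The next value of the target splits as

$$
Y(t+1)=C_{YY}Y(t)+cX(t)+V,\qquad V:=\boldsymbol Z(t)\,b+\varepsilon_Y(t). \tag{8}
$$

The first term is known once $\boldsymbol Y^{(k)}$ is given. The other two are described by three numbers:

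$$
\begin{aligned}
v&:=\operatorname{Var}(X(t)\mid\boldsymbol Y^{(k)})=(P_k)_{XX},\\
u&:=\operatorname{Var}(V\mid\boldsymbol Y^{(k)})=1+b^TP_kb,\\
w&:=\operatorname{Cov}(X(t),V\mid\boldsymbol Y^{(k)})=(P_kb)_X .
\end{aligned} \tag{9}
$$

Here $v\ge1$, because $X(t)$ contains the noise $\varepsilon_X(t-1)$, which is independent of $(\boldsymbol Z(t-1),\boldsymbol Y^{(k)})$. The numerator in Eq. (4) is $u+2cw+c^2v$. By Eq. (3), the denominator is $u-w^2/v$, and it is at least $1$ because of the independent noise $\varepsilon_Y(t)$. We thus have the exact identity

$$
T_{X\to Y}=\tfrac12\ln(1+\xi),\qquad
\xi:=\frac{c^2v+2cw+w^2/v}{u-w^2/v}\ \ge0 . \tag{10}
$$

Substituting Eq. (7) into Eq. (9), and using $Qb=b$, $b_X=0$ and $\|A\|,\|b\|\le\delta$, gives

$$
v=1+s+\mathcal O(\delta^4),\qquad s:=(A^TA)_{XX}=\sum_{i\ne Y}C_{iX}^2, \tag{11a}
$$

$$
u=1+r+\mathcal O(\delta^4),\qquad r:=b^Tb=\sum_{j\ne X,Y}C_{jY}^2, \tag{11b}
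$$

$$
w=m+\mathcal O(\delta^5),\qquad m:=(A^TAb)_X=\sum_{i\ne Y}\ \sum_{j\ne X,Y}C_{iX}C_{ij}C_{jY}. \tag{11c}
$$

These quantities satisfy $|c|\le\delta$, $0\le s,r\le\delta^2$ and $|m|\le\delta^3$. In particular $w^2/v=\mathcal O(\delta^6)$, and so

$$
\xi=\frac{c^2(1+s)+2cm+\mathcal O(\delta^6)}{1+r+\mathcal O(\delta^4)}
=c^2(1+s-r)+2cm+\mathcal O(\delta^6). \tag{12}
$$

The constant remains absolute because the denominator is at least $1$. It follows that $\xi^2=c^4+\mathcal O(\delta^6)$ and $\xi^3=\mathcal O(\delta^6)$. Since $|\ln(1+\xi)-\xi+\xi^2/2|\le\xi^3/3$ for $\xi\ge0$, we conclude that

$$
\boxed{\,T_{X\to Y}=\tfrac12c^2-\tfrac14c^4+\tfrac12c^2s-\tfrac12c^2r+cm+\mathcal O(\delta^6).\,} \tag{13}
$$

To display the self-loops separately, take the term $i=X$ out of $s$, and the terms $i=j$ and $i=X$ out of $m$. For every network with $\|C\|\le1/2$, every pair $X\ne Y$ and every $k\ge2$, Eq. (13) then reads

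$$
T_{X\to Y}=\tfrac12C_{XY}^2-\tfrac14C_{XY}^4 \tag{14a}
$$

$$
+\sum_{\substack{i\ne X,Y\\ j\ne X,Y,i}}C_{XY}C_{iX}C_{ij}C_{jY} \tag{14b}
$$

$$
+\tfrac12\sum_{i\ne X,Y}C_{XY}^2C_{iX}^2 \tag{14c}
$$

$$
-\tfrac12\sum_{i\ne X,Y}C_{XY}^2C_{iY}^2 \tag{14d}
$$

$$
+\tfrac12C_{XX}^2C_{XY}^2 \tag{14e}
$$

$$
+\sum_{i\ne X,Y}C_{XY}C_{ii}C_{iX}C_{iY} \tag{14f}
$$

$$
+\sum_{i\ne X,Y}C_{XY}C_{XX}C_{Xi}C_{iY}\ +\ \mathcal O(\|C\|^6). \tag{14g}
$$

These are, line by line, Eqs. (18a)–(18g) of [4] (arXiv numbering). This completes the proof.

## IV. Discussion

### A. Directed link

By Eq. (8), the link acts as a Gaussian channel with input $X(t)$, gain $c$ and noise $V$. If the input and the noise were conditionally independent with unit variance, the TE would be $\frac12\ln(1+c^2)$. The first two terms of this function form Eq. (14a). The self-loop of the target is absent from Eq. (14) because it multiplies a value that is already known.

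### B. In-degrees

The weighted in-degrees act on opposite sides of the signal-to-noise ratio $\xi$. Links into the source raise the signal variance $v$, giving Eqs. (14c) and (14e). Links into the target from other nodes raise the noise variance $u$, giving Eq. (14d). This accounts for their opposite signs, in agreement with the interpretation offered in [4].

### C. Clustered motifs

The three clustered motifs, Eqs. (14b), (14f) and (14g), are parts of the single term $cm$. They all arise from the covariance $w$ between signal and noise. This covariance also produces TE in the absence of a directed link. If $C_{XY}=0$, with $k\ge2$ and $\delta\le1/2$ as before, Eqs. (10) and (11) give $\xi=m^2+\mathcal O(\delta^8)$. Hence

$$
T_{X\to Y}=\frac12\Bigg(\sum_{i\ne Y}\ \sum_{j\ne X,Y}C_{iX}C_{ij}C_{jY}\Bigg)^2+\mathcal O(\|C\|^8). \tag{15}
$$

This includes the sixth-order confounding motifs that are mentioned, but not written out, in [4].

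### D. Further remarks

No link leaving $Y$ appears in Eq. (14). In the trace expansion, such links occur in all five of the families that eventually cancel. Here they are removed at the outset by Eq. (7), which involves only the network with $Y$ deleted.

The expansion also holds for an infinite target history. The matrices $P_k$ decrease in the positive semidefinite order and therefore converge. Both denominators in Eq. (10) are at least $1$, so the TE converges as well. The remainder bound does not depend on $k$ and passes to the limit.

## V. Conclusion

For a weakly coupled Gaussian VAR(1) network and a target history of length at least two, the motif formula of Novelli et al. follows from one conditioning rule and one scalar Taylor expansion. The rule reduces the TE to two variances and a covariance, and two steps of the same rule evaluate them to the required order. By Eq. (4), twice the formula gives the Granger causality with the same lags.

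## Appendix A: Target history of length one

The derivation in [4] uses the lag-two autocovariance of the target in its Eq. (15b). That entry is present only when $k\ge2$, and the simulations there use $k=14$. For $k=1$ the formula changes as follows.

Since $P_0=\Omega=I+\mathcal O(\delta^2)$, Eq. (6) gives

$$
P_1=Q+(CQ)^T(CQ)+\mathcal O(\delta^4). \tag{A1}
$$

Equations (8)–(13) then hold with $CQ$ in place of $A$, so the sums defining $s$ and $m$ also include $i=Y$. The right-hand side of Eq. (14) therefore acquires the two terms

$$
\tfrac12C_{XY}^2C_{YX}^2+\sum_{j\ne X,Y}C_{XY}C_{YX}C_{Yj}C_{jY}. \tag{A2}
$$

As an exact check, take two nodes with $C_{XY}=C_{YX}=c$ and no self-loops. Then $\delta=|c|$ and $b=0$, and Eq. (10) becomes $T_{X\to Y}=\frac12\ln(1+c^2v)$.

For $k=1$, we have $\Omega=I/(1-c^2)$, so $X(t)$ is independent of $Y(t)$ and $v=1/(1-c^2)$. For $k\ge2$, the history contains $Y(t-1)$, and $X(t)=cY(t-1)+\varepsilon_X(t-1)$ gives $v=1$. Thus

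$$
T_{X\to Y}=
\begin{cases}
-\frac12\ln(1-c^2)=\frac12c^2+\frac14c^4+\frac16c^6+\cdots, & k=1,\\[4pt]
\phantom{-}\frac12\ln(1+c^2)=\frac12c^2-\frac14c^4+\frac16c^6-\cdots, & k\ge2 .
\end{cases} \tag{A3}
$$

The fourth-order terms differ by $c^4/2$, as Eq. (A2) predicts. The first line shows that Eq. (14) requires $k\ge2$, and the second shows that the order of its remainder cannot be improved.
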